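# A Short Proof of the Regret Bounds for Combinatorial Bandits with Ranking Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial bandit with *ranking feedback*, a learner repeatedly plays $k$ of $n$ arms and sees the first $m$ positions of a Plackett–Luce ranking of them. The main theorem of Migali, Genalti, Metelli and Mussi (2026) bounds the instance-dependent and worst-case *top-$k$ regret* of their algorithm TOP-$k$-UIF. We give a short, self-contained proof of that theorem, for the same algorithm with the same tuning. The proof follows one monotone quantity, the largest distance between the parameter of an unclassified arm and the $k$-th largest parameter. Once this distance is below $1/4$, it halves within a constant number of pivot changes. The argument also sharpens the theorem: the factor $1+\ln(k/m)$ disappears, and the burn-in term shrinks by a factor $k$. It applies equally to multinomial logit bandits.

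## 1 Introduction

Systems that learn from people often collect orderings instead of scores. Dueling bandits (Yue et al., 2009) model this for pairs of options. Combinatorial bandits with ranking feedback (Saha and Gopalan, 2019) model it for sets of $k$ options, ranked according to a *Plackett–Luce* (PL) distribution.

Migali et al. (2026, Theorem 2) obtained the first top-$k$ regret bound for this problem that is sublinear uniformly over the PL parameters. Their algorithm compares the arms with a *pivot*, which it replaces when a better arm is found. Each replacement restarts the estimates, so the difficulty is to add up the regret over successive pivots. Their proof, the only one we know, uses eighteen lemmas and a corollary. It orders the observation probabilities of different arms, derives a contraction of the pivot's gap, and bounds three kinds of epochs. It then sums over epochs by two separate arguments, one for each bound in Table 1.

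Table 1: Bounds for TOP-$k$-UIF, up to absolute constants. Here $d=n-k$, $\rho=\min\{1,d/k\}$, $\kappa=1+\ln(k/m)$, and $\Delta_j$ is the gap between the $k$-th and $j$-th largest parameters.

| Analysis | Instance-Dependent Upper Bound | Worst-Case Upper Bound |
|---|---|---|
| Migali et al. (2026) | $\frac{\ln T}{m}\big(knd+\kappa\sum_{j>k}\Delta_j^{-1}\big)$ | $\frac{knd}{m}\ln T+\sqrt{\kappa\frac{d\rho}{m}T\ln T}$ |
| This paper | $\frac{\ln T}{m}\big(nd+\sum_{j>k}\Delta_j^{-1}\big)$ | $\frac{nd}{m}\ln T+\sqrt{\frac{d\rho}{m}T\ln T}$ |

**Research Question:** Can one direct argument control the pivot changes, with no change to the algorithm and no loss in the bounds?

**Original Contribution.** We show that it can.

- In Section 3, we obtain both bounds from a single inequality (Theorem 1). The new step counts pivots. When the unclassified arms have similar parameters, two played arms are compared with probability of order $m/k$, from above as well as from below. This forces each pivot change to make progress proportional to the current scale.
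- In Section 4, we obtain the same bounds for multinomial logit bandits (Theorem 2).

Section 2 defines the setting. Appendix A discusses related works and credits the ideas we reuse. Appendix B contains the complete proofs, whose only external ingredient is Hoeffding's inequality.

## 2 Setting

Let $2\le k\le n$ and $1\le m\le k$, and write $[n]=\{1,\dots,n\}$. For the analysis only, label the arms so that their unknown parameters satisfy
$$1=\theta_1\ge\dots\ge\theta_k>\theta_{k+1}\ge\dots\ge\theta_n>0.$$
The arms in $[k]$ are *optimal*. Put $\Delta_j=\theta_k-\theta_j$ for $j>k$, and let $d=n-k$ and $\rho=\min\{1,d/k\}$.

In round $t$ the learner plays a set $S_t$ of $k$ arms. These are ranked by drawing them one at a time without replacement, with probabilities proportional to their parameters. The learner sees the first $m$ draws, in order. Two played arms are *compared* if at least one of them is among these draws, and the one drawn earlier *wins*.

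**Learning Problem.** Performance over $T$ rounds is measured by the expected top-$k$ regret
$$\mathbb{E}\mathsf{Reg}(T)=\mathbb{E}\sum_{t=1}^T\frac1k\Big(\sum_{i\in[k]}\theta_i-\sum_{i\in S_t}\theta_i\Big).$$
A played set contains at most $\min\{k,d\}=k\rho$ suboptimal arms, so each round costs at most $\rho$.

## 3 The TOP-$k$-UIF Algorithm

We recall the algorithm of Migali et al. (2026), with the tuning $\delta=1/T$ of their theorem. Set
$$L=\ln(2nT^2),\qquad \beta(N)=\sqrt{L/N},\qquad \beta(0)=\infty,\qquad\beta(\infty)=0.$$
The state at the start of round $t$ consists of a pivot $P_t$, a set $\mathcal A_t$ of *accepted* arms, and a set $\mathcal U_t$ of *unknown* arms. Accepting an arm moves it from $\mathcal U$ to $\mathcal A$. Rejecting it deletes it from $\mathcal U$.

For each ordered pair $(i,p)$, the algorithm keeps the number $N_i^{(p)}$ of recorded comparisons and the fraction $\hat\mu_i^{(p)}$ won by $i$, initially $1/2$. By convention, $N_p^{(p)}=\infty$ and $\hat\mu_p^{(p)}=1/2$. The confidence bounds are
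$$\mathrm{LCB}_i^{(p)}=\hat\mu_i^{(p)}-\beta(N_i^{(p)}),\qquad \mathrm{UCB}_i^{(p)}=\hat\mu_i^{(p)}+\beta(N_i^{(p)}).$$

**Algorithm 1 (TOP-$k$-UIF).** Start with $\mathcal A_1=\emptyset$, $\mathcal U_1=[n]$ and a uniformly random $P_1$. In round $t$:

1. *Play.* Call the arms in $\mathcal P_t=\mathcal A_t\cup\{P_t\}$ *pivotal*. Play them together with a uniformly random set of $k-|\mathcal P_t|$ arms from $\mathcal U_t\setminus\{P_t\}$.
2. *Record.* For each $p\in\mathcal P_t$ and each $i\in S_t\setminus\{p\}$ compared with $p$, update the statistics of $(i,p)$.
3. *Classify.* For $i,j\in\mathcal U_t$, write $i\prec j$ if $\mathrm{LCB}_i^{(p)}>\mathrm{UCB}_j^{(p)}$ for some $p\in\mathcal P_t$. Say that $i$ *precedes* $j$ if $(i,j)$ is in the transitive closure of $\prec$. Reject an unknown arm if at least $k-|\mathcal A_t|$ others precede it. Otherwise, accept it if it precedes at least $|\mathcal A_t|+|\mathcal U_t|-k$ others.
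4. *Challenge.* Call $i\in\mathcal U_t$ a *challenger* if $\mathrm{LCB}_i^{(P_t)}>1/2$. If $\mathcal A_t\ne\emptyset$, accept all challengers and keep the pivot. If $\mathcal A_t=\emptyset$, the next pivot is a challenger maximizing $\mathrm{LCB}_i^{(P_t)}$, with ties broken uniformly. If there is none, keep the pivot.
5. *Finish.* If $k$ arms are accepted, empty the unknown set and play those arms from then on.

As a safeguard, the algorithm skips any operation that would accept more than $k$ arms or reject more than $n-k$.

**Top-$k$ Regret Upper Bound.** Our main result is the following.

**Theorem 1** (Upper Bounds to the Top-$k$ Regret)**.** *There is an absolute constant $C$ such that, for every instance and every $T\ge n$, TOP-$k$-UIF satisfies*
$$\mathbb{E}\mathsf{Reg}(T)\le\frac Cm\Big(n(n-k)+\sum_{j>k}\frac1{\Delta_j}\Big)\ln T\tag{1}$$
*and*
$$\mathbb{E}\mathsf{Reg}(T)\le C\left(\frac{n(n-k)}m\ln T+\sqrt{\frac{n-k}m\min\Big\{1,\frac{n-k}k\Big\}\,T\ln T}\right).\tag{2}$$
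*If $T\ge\frac{n^2\max\{k,n-k\}}{m}\ln T$, the first term in (2) is at most the second.*

This implies every assertion of Theorem 2 of Migali et al. (2026). In particular, their horizon condition $T\ge\frac{k^2n^2\max\{k,n-k\}}{m}\frac{\ln(nT)}{1+\ln(k/m)}$ implies ours, since $1+\ln(k/m)\le k$.

*Proof Sketch.* Let the *width* be the largest value of $|\theta_i-\theta_k|$ over the unknown arms. Measure time by the accumulated probability of sampling an unknown arm. Comparisons arrive at a rate at least of order $m/k$, so one pivot can last only $O(kL/(m\varepsilon^2))$ time while the width is about $\varepsilon$.

For small $\varepsilon$, as long as the pivot can still change, the rate is also at most of order $m/k$. A new pivot has therefore passed its test with only $O(L/\varepsilon^2)$ comparisons, which requires it to be better by $\Omega(\varepsilon)$. The unknown arms span a range of length $O(\varepsilon)$, so this happens $O(1)$ times. A geometric sum over $\varepsilon$ finishes the proof. □

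## 4 Connection with Multinomial Logit Bandits

In a *multinomial logit* (MNL) bandit (Agrawal et al., 2019), $m=1$ and the winner is drawn from $S_t\cup\{0\}$. Item $0$ stands for making no choice and has parameter $\theta_0\in(0,1]$. The top-$k$ regret is defined as before.

The algorithm MNL-TOP-$k$-UIF of Migali et al. (2026) is Algorithm 1 started from $P_1=0$, with two changes while $P_t=0$. First, it plays a uniformly random $k$-subset of $\mathcal U_t$. Second, if an arm is accepted and there is no challenger, it draws the next pivot uniformly from $\mathcal A_{t+1}$.

**Theorem 2** (Upper Bounds for MNL Bandits)**.** *Theorem 1 holds for MNL-TOP-$k$-UIF with $m=1$, uniformly over $\theta_0\in(0,1]$.*

This implies their Theorem 3, removing its factor $\ln k$ and dividing its burn-in term by $k$.

## 5 Conclusions

Grouping rounds by the width of the unknown set reduces the analysis of TOP-$k$-UIF to two estimates: how long a pivot lasts, and how many pivots occur at one scale. For the horizons specified at the end of Theorem 1, bound (2) is within $O(\sqrt{\ln T})$ of the lower bound $\Omega(\sqrt{d\rho T/m})$ of Migali et al. (2026, Theorem 1), which we neither use nor reprove. We have not optimized the constants, and we do not claim that the burn-in term is tight.

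## A Related Works

**Dueling Bandits.** The changing pivot comes from the Interleaved Filter of Yue et al. (2009), who bound the number of pivots by a random-walk argument. Suk and Agarwal (2023) study a variant that samples opponents uniformly and accumulates estimates across pivots.

**Online Learning from Ranking Feedback.** Extracting pairwise comparisons from PL rankings is known as rank breaking (Khetan and Oh, 2016; Saha and Gopalan, 2019). The closest work is Migali et al. (2026). Our preliminary Lemmas 3–5 are condensed versions of their Lemmas 5, 6, 8 and 9, apart from the upper bound in Lemma 3.3. We also reuse three of their ideas:

- summing sampling probabilities to measure time;
- leaving slack in the confidence radius, so that a pivot change certifies a definite improvement;
- treating a weak pivot by waiting until the best arm is accepted.

The departure is Lemma 8. They bound the comparison probability from above by $1$ (their Equation (65)), which leaves a factor $k/m$ between their upper and lower estimates for an epoch. We use Lemma 3.3 instead, and group rounds by width. This removes the need for their Lemmas 7 and 18–23, and for separate regret bounds for each kind of epoch.

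**Arm Elimination.** Wen et al. (2025) analyze combinatorial elimination with numerical rewards by keeping all unclassified arms within a few confidence widths of the $k$-th best mean. Our width plays the same role, although their setting has no pivots or restarts. Summing over dyadic gap scales above a threshold is standard (Auer and Ortner, 2010).

## B Analysis for the Top-$k$ Regret Upper Bound

The regret is zero when $k=n$, so assume $k<n$. Let $\mathcal F_{t-1}$ be the history just before $S_t$ is drawn. A subscript $t$ on a statistic denotes its value after Step 2 of round $t$. Put
$$\mu_i^{(p)}=\frac{\theta_i}{\theta_i+\theta_p}.$$

### B.1 Concentrations

**Lemma 3** (Comparison Probabilities)**.** *Let $i\ne p$ belong to a played set $S$, and let $f$ be the probability that they are compared.*

1. *Given that they are compared, $i$ wins with probability $\mu_i^{(p)}$.*
2. *If $\theta_i+\theta_p\ge1/2$, then $f\ge m/(4k)$.*
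3. *If every arm of $S$ has parameter at least $1/2$, then $f\le8m/k$.*

*Proof.* Condition on an initial sequence of fewer than $m$ draws that avoids $i$ and $p$. Let $\Theta$ be the sum of the parameters of the remaining arms. The next draw is $i$ with probability $\theta_i/\Theta$ and $p$ with probability $\theta_p/\Theta$. Summing over all such sequences proves Part 1.

In Part 2, the bound $\Theta\le k$ gives
$$f\ge1-\Big(1-\frac1{2k}\Big)^m\ge1-e^{-m/(2k)}\ge\frac m{4k}.$$
Part 3 is trivial if $m>k/2$. Otherwise at least $k/2$ arms remain at each draw, so $\Theta\ge k/4$. A union bound over the $m$ draws gives $f\le 8m/k$. □

For $i\ne p$, let $O_t$ indicate that round $t$ records a comparison for $(i,p)$, and define
$$\tilde N_{i,t}^{(p)}=\sum_{s\le t}\mathbb P(O_s=1\mid\mathcal F_{s-1}).$$

**Lemma 4** (Good Event)**.** *With probability at least $1-2n/T$, for all $i\ne p$ and $t\le T$,*
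$$|\hat\mu_{i,t}^{(p)}-\mu_i^{(p)}|\le\tfrac34\beta(N_{i,t}^{(p)}),\tag{3}$$
$$\tfrac12\tilde N_{i,t}^{(p)}-L\le N_{i,t}^{(p)}\le2\tilde N_{i,t}^{(p)}+L.\tag{4}$$

*Proof.* Fix $(i,p)$ and drop it from the notation. List the outcomes of its recorded comparisons, and pad the list to length $T$ with independent Bernoulli($\mu$) variables. By Lemma 3.1, each entry is Bernoulli($\mu$) given the earlier entries and the round, if any, in which it is recorded. Hence the entries are independent.

Hoeffding's inequality (Hoeffding, 1963) states that the mean of $h$ independent Bernoulli($\mu$) variables differs from $\mu$ by more than $x$ with probability at most $2e^{-2hx^2}$. For each $h\in[T]$ and $x=\frac34\beta(h)$, this is at most $2e^{-L}$.

For the counts, $\mathbb E[e^{\lambda O_s}\mid\mathcal F_{s-1}]\le\exp\big((e^\lambda-1)\mathbb P(O_s=1\mid\mathcal F_{s-1})\big)$ for every real $\lambda$. Iterating gives
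$$\mathbb E\exp\big(\lambda N_t-(e^\lambda-1)\tilde N_t\big)\le1.$$
Apply Markov's inequality with $\lambda=\pm1$. Since $e-1\le2$ and $1-e^{-1}\ge1/2$, inequality (4) fails at a given $t$ with probability at most $2e^{-L}$. The total failure probability is at most $4n^2Te^{-L}=2n/T$. □

Call this event $\mathcal G$, and note that (3) is trivial for $i=p$. Lemmas 5–8 concern a fixed run in $\mathcal G$. Conditional probabilities given $\mathcal F_{t-1}$ are evaluated along that run, and we never condition on $\mathcal G$.

### B.2 Correctness

An *epoch* is a maximal interval of rounds with the same pivot.

**Lemma 5** (Invariants)**.** *On $\mathcal G$, for every $t$:*

1. *$\mathcal A_t\subseteq[k]\subseteq\mathcal A_t\cup\mathcal U_t$. Thus the two thresholds in Step 3 are the numbers of optimal and of suboptimal unknown arms, respectively.*
2. *$P_t\in\mathcal U_t$ if $\mathcal A_t=\emptyset$, and $P_t\in\mathcal A_t$ otherwise.*
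3. *A pivot change strictly increases the pivot's parameter. Thus no pivot recurs, and there are at most $n$ epochs.*

*Proof.* By (3), an arm precedes only strictly worse arms, and a challenger is strictly better than the pivot. This proves Part 3. Parts 1 and 2 hold at $t=1$, and we proceed by induction.

An optimal arm is preceded only by other optimal arms, so it misses the rejection threshold. A suboptimal arm precedes only other suboptimal arms, so it misses the acceptance threshold. Step 4 accepts only arms better than an accepted pivot, and Step 5 acts only when all of $[k]$ is accepted. Hence Part 1 persists, and the safeguard never intervenes.

Part 2 clearly persists if $\mathcal A_t\ne\emptyset$. Otherwise $P_t$ is the only pivotal arm, so $\prec$ is an order on intervals and is already transitive. Since $P_t\in\mathcal U_t$ has lower confidence bound $1/2$, the arm $P_{t+1}$ maximizes the lower confidence bound over $\mathcal U_t$, whether or not the pivot changes. So no arm precedes $P_{t+1}$, and $P_{t+1}$ precedes every arm that any arm precedes. It is therefore not rejected, and it is accepted if any arm is. □

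### B.3 Upper Bounds for a Fixed Pivot

Define the *width* and the *sampling probability* by
$$w_t=\max_{i\in\mathcal U_t}|\theta_i-\theta_k|,\qquad q_t=\frac{k-|\mathcal P_t|}{|\mathcal U_t\setminus\{P_t\}|},$$
with $\max\emptyset=0$ and $0/0=0$. The width is nonincreasing and less than $1$. Given $\mathcal F_{t-1}$, each unknown arm other than the pivot is played with probability $q_t\le1$. For a set $I$ of rounds, put $Q(I)=\sum_{t\in I}q_t$.

Let $r_t$ be the expected regret of round $t$ given $\mathcal F_{t-1}$, and let $d_t=|\mathcal U_t\setminus[k]|$.

**Lemma 6** (Instantaneous Regret)**.** *On $\mathcal G$, we have $r_t\le2\rho w_t$ and $r_t\le4w_tq_td_t/k$.*

*Proof.* By Lemma 5, the sets $S_t$ and $[k]$ differ only in unknown arms, whose parameters are within $2w_t$ of each other. Hence $r_t\le2w_tx_t/k$, where $x_t\le k\rho$ is the conditional expected number of suboptimal arms played. If $P_t$ is optimal, then $x_t=q_td_t$. Otherwise $\mathcal A_t=\emptyset$ and $q_t=(k-1)/(k+d_t-1)$, so
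$$x_t=1+q_t(d_t-1)=\frac k{k-1}\,q_td_t\le2q_td_t.\qquad\square$$

**Lemma 7** (Duration of a Pivot)**.** *Let $0<\varepsilon\le1$. On $\mathcal G$, if the pivot is constant and $w_t\ge\varepsilon$ throughout an interval $I$, then*
$$Q(I)\le2^{16}\frac{kL}{m\varepsilon^2}.$$

*Proof.* Put $\tau=2^{14}kL/(m\varepsilon^2)\ge1$. Suppose that $p$ is pivotal throughout an interval $J$ that ends at round $t$ and has $Q(J)\ge\tau$. We claim that every $i\in\mathcal U_t$ with $\theta_i+\theta_p\ge1/2$ satisfies
$$\mu_i^{(p)}-\frac\varepsilon{16}<\mathrm{LCB}_{i,t}^{(p)}\le\mathrm{UCB}_{i,t}^{(p)}<\mu_i^{(p)}+\frac\varepsilon{16}.\tag{5}$$
This is trivial for $i=p$. Otherwise $i$ is played with probability at least $q_s$ in each round $s\in J$, so Lemma 3.2 and (4) give
$$N_{i,t}^{(p)}\ge\frac{m\tau}{8k}-L\ge\frac{2^{10}L}{\varepsilon^2}.$$
The confidence radius is then at most $\varepsilon/32$, and (3) yields (5).

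Now suppose that $Q(I)>4\tau\ge2\tau+2$. Since $q_t\le1$, the interval $I$ begins with two consecutive intervals $J_1,J_2$, each with $Q\ge\tau$, and contains a further round.

*Some $p$ with $\theta_p\ge1/2$ is pivotal throughout $J_2$.* If the pivot has parameter at least $1/2$, take the pivot. Otherwise take arm $1$. Indeed, if arm $1$ is still unknown in the last round of $J_1$, then by (5) its lower confidence bound against the pivot exceeds $2/3-1/16>1/2$. It is thus a challenger. Since the pivot does not change, Step 4 accepts it.

*The width falls below $\varepsilon$ after $J_2$.* Let $t$ be the last round of $J_2$. If $i,j\in\mathcal U_t$ and $\theta_i-\theta_j\ge\varepsilon$, then
$$\mu_i^{(p)}-\mu_j^{(p)}=\frac{\theta_p(\theta_i-\theta_j)}{(\theta_i+\theta_p)(\theta_j+\theta_p)}\ge\frac\varepsilon8,$$
so $i\prec j$ by (5). An unknown arm with parameter at most $\theta_k-\varepsilon$ is therefore preceded by all optimal unknown arms, and is rejected. One with parameter at least $\theta_k+\varepsilon$ precedes all suboptimal unknown arms, and is accepted. Hence $w_{t+1}<\varepsilon$, which contradicts $t+1\in I$. □

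### B.4 From a Fixed Pivot to the Entire Horizon

Since the width is monotone, $I_\varepsilon=\{t\le T:\varepsilon\le w_t<2\varepsilon\}$ is an interval. Let $M_\varepsilon$ be the number of epochs that meet it.

**Lemma 8** (Number of Pivots at One Scale)**.** *On $\mathcal G$, we have $M_\varepsilon\le2^{15}$ for every $0<\varepsilon\le1/8$.*

*Proof.* Discard the first and last epochs that meet $I_\varepsilon$. Any remaining epoch $E$ lies in $I_\varepsilon$ and ends, at some round $t$, with a change of pivot from $p$ to $p'$. In particular, $\mathcal A_s=\emptyset$ for all $s\le t$.

By Lemma 5, arm $1$ and all played arms are unknown during $E$. Every played arm therefore has parameter at least $1-4\varepsilon\ge1/2$. Also, $p$ was never pivotal before $E$. Lemmas 3.3 and 7 give
$$\tilde N_{p',t}^{(p)}\le\frac{8m}kQ(E)\le\frac{2^{19}L}{\varepsilon^2}.$$
By (4), $N_{p',t}^{(p)}\le2^{22}L/\varepsilon^2$, so the radius $b=\beta(N_{p',t}^{(p)})$ is at least $2^{-11}\varepsilon$.

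Since $p'$ is a challenger, (3) gives $1/2<\hat\mu_{p',t}^{(p)}-b\le\mu_{p'}^{(p)}-b/4$. As $\theta_p+\theta_{p'}\ge1$, it follows that
$$\theta_{p'}-\theta_p=2(\theta_p+\theta_{p'})\Big(\mu_{p'}^{(p)}-\frac12\Big)\ge\frac b2\ge2^{-12}\varepsilon.$$
The intervals $(\theta_p,\theta_{p'})$ of different epochs are disjoint by Lemma 5.3. They all lie in $(\theta_k-2\varepsilon,\theta_k+2\varepsilon)$, because $p,p'\in\mathcal U_t$. There are thus at most $2^{14}$ of them, and $M_\varepsilon\le2^{14}+2$. □

It remains to sum over the scales.

**Theorem 1** (restated)**.** *For every instance and every $T\ge n$, TOP-$k$-UIF satisfies (1) and (2). The second term of (2) dominates when $T\ge n^2\max\{k,d\}\ln T/m$.*

*Proof.* We have $\mathbb E\mathsf{Reg}(T)=\mathbb E\sum_tr_t$. By Lemma 4, runs outside $\mathcal G$ contribute at most $(2n/T)\rho T\le2nd/m$.

Fix a run in $\mathcal G$ and a threshold $\eta\ge0$. By Lemma 6, the rounds with $w_t\le\eta$ contribute at most $2\eta\rho T$. Every other round lies in $I_\varepsilon$ for some $\varepsilon\in\{1/2,1/4,1/8,\dots\}$ with $2\varepsilon>\eta$.

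During $I_\varepsilon$, every suboptimal unknown arm $j$ has $\Delta_j<2\varepsilon$. Apply Lemma 6, and then Lemma 7 to the intersection of $I_\varepsilon$ with each epoch:
$$\sum_{t\in I_\varepsilon}r_t\le\frac{8\varepsilon}k\,Q(I_\varepsilon)\sum_{j>k}\mathbb I[\Delta_j<2\varepsilon]\le2^{19}M_\varepsilon\frac Lm\sum_{j>k}\frac{\mathbb I[\Delta_j<2\varepsilon]}\varepsilon.$$
For $\varepsilon\in\{1/2,1/4\}$, use $M_\varepsilon\le n$. For the other scales, use Lemma 8. The sum of $1/\varepsilon$ over dyadic $\varepsilon$ with $2\varepsilon>\max\{\Delta_j,\eta\}$ is at most $4/\max\{\Delta_j,\eta\}$. Hence, for an absolute constant $C'$,
$$\mathbb E\mathsf{Reg}(T)\le2\eta\rho T+C'\frac Lm\Big(nd+\sum_{j>k}\frac1{\max\{\Delta_j,\eta\}}\Big).$$
Since $T\ge n\ge2$, we have $L\le4\ln T$. Taking $\eta=0$ gives (1), and taking $\eta=\sqrt{dL/(m\rho T)}$ gives (2). The last assertion follows by squaring the two terms of (2) and using $\rho=d/\max\{k,d\}$. □

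### B.5 Adaptation to MNL Bandits

**Theorem 2** (restated)**.** *Theorem 1 holds for MNL-TOP-$k$-UIF with $m=1$, uniformly over $\theta_0\in(0,1]$.*

*Proof.* Set $q_t=k/|\mathcal U_t|$ while $P_t=0$. We check the six lemmas.

- *Lemma 3*, now allowing $p=0$. Item $i$ is drawn first with probability $\theta_i/\Theta$, where $\Theta=\sum_{h\in S\cup\{0\}}\theta_h$. This gives Part 1 and $f=(\theta_i+\theta_p)/\Theta$. Part 2 follows from $\Theta\le2k$. Under the hypothesis of Part 3, $\Theta\ge k/2$, which suffices.
- *Lemma 4.* There are $n^2$ pairs with $i\in[n]$ and $p\in(\{0\}\cup[n])\setminus\{i\}$, so the union bound is unchanged.
- *Lemma 5.* While $P_t=0$, we have $\mathcal A_t=\emptyset$. The first real pivot is either drawn from the accepted arms or maximizes the lower confidence bound over $\mathcal U_t$. The same induction thus proves Part 1 for all $t$, and Part 2 whenever $P_t\ne0$. The pivot never returns to $0$, and changes between real pivots increase the parameter. So no pivot recurs, and there are at most $n+1$ epochs.
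- *Lemmas 6 and 7.* When $P_t=0$, we have $x_t=q_td_t$. The proofs are otherwise unchanged.
- *Lemma 8.* The epoch with pivot $0$ is discarded if it meets $I_\varepsilon$, so the proof involves only real pivots and is unchanged.

The summation in Appendix B.4 now applies, with $M_\varepsilon\le n+1\le2n$ at the two largest scales. □
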